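\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\numberwithin{equation}{section}

\begin{document}

\title[A deterministic convergence proof for ECNLS]
{A deterministic convergence proof for a derivative-free regularization
algorithm for equality constrained nonlinear least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Fan proposed a derivative-free regularization algorithm for equality
constrained nonlinear least squares problems and studied its global convergence
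by probabilistic arguments. We give a short, self-contained and deterministic
proof. For every choice of the orthonormal sampling directions, either the true
KKT residual tends to zero, or the gradient of the constraint violation tends to
zero along a subsequence of inner iterates. The high probability and almost sure
statements follow at once. The nonsingularity assumption on the Newton matrices
must be understood uniformly, as the original proof implicitly requires; an
example shows that the KKT statement is false otherwise.
\end{abstract}

\maketitle

\section{Introduction}

Fitting a simulation model to data often leads to a least squares problem whose
functions can be evaluated but not differentiated. When the parameters must also
satisfy equations, the problem takes the form
\begin{equation}\label{prob}
 \min_{x\in\R^n}\ \tfrac12\|r(x)\|^2\quad\text{s.t.}\quad c(x)=0,
\end{equation}
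where $r:\R^n\to\R^p$ and $c:\R^n\to\R^m$ are continuously differentiable, with
Jacobian matrices $J^r$ and $J^c$ to which the solver has no access. Throughout,
$\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces.

General accounts of derivative-free optimization are given in \cite{CSV,LMW}.
Among the randomized gradient estimates, Flaxman et al.\ \cite{FKM} sampled
directions from the sphere, and Kozak et al.\ \cite{Kozak} took finite differences
along orthogonal random directions. Berahas et al.\ \cite{BCCS} compared such
estimates with finite differences and linear interpolation. They pointed out
that a full set of orthonormal directions obeys the same deterministic error
bound as the coordinate directions.

For least squares problems without constraints, Brown and Dennis \cite{BD}
studied a finite difference Levenberg--Marquardt (LM) method, while Zhang et al.\
\cite{ZCS} and Cartis and Roberts \cite{CR} interpolated the residuals. Chen and
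Fan \cite{CF24} analyzed an LM method based on orthogonal spherical smoothing,
which may use fewer than $n$ directions.

For \eqref{prob}, Orban and Siqueira \cite{OS} gave a regularization method that
uses derivatives and converges to a KKT point or to a stationary point of an
infeasibility measure. Chen and Fan \cite{CF} designed a derivative-free
counterpart. Their main result \cite[Theorems 3.7 and 3.9]{CF} states that it
reaches an approximate KKT point with high probability, or approaches
stationarity of the constraint violation almost surely. Their proof, the only
one we know of, combines bias and variance estimates, Chebyshev's inequality, a
submartingale argument, and an almost sure convergence theorem imported from
their earlier work on the LM method.

In this paper, we prove this result for each individual run, with no probability
and no imported convergence theorem. The algorithm always samples $n$ orthonormal
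directions, so the bound of \cite{BCCS} applies, and the main task is to show
that the smoothing parameter $\gamma$ tends to zero. Although $\gamma$ may double
in an inner iteration, its product with the penalty parameter $\delta$ is always
at least halved. This observation (Lemma \ref{lem:gamma}) serves both the inner
and the outer iterations, and we have not seen it elsewhere. The other ingredients
are known. The case distinction on $\delta$ and the contraction of the
approximate KKT residual are taken from \cite{CF}, which builds on \cite{OS}. The
bound on the LM parameter is the classical trust-region argument
\cite[Chapter 6]{CGT}.

One hypothesis needs care. The Newton matrices are assumed in \cite{CF} to be
nonsingular, and this is used to infer that the Newton steps vanish with the
residual. That inference calls for a uniform bound on the inverses, which we
state explicitly. Without it, \cite[Theorem 3.9]{CF} is false. No other
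hypothesis is strengthened.

Section \ref{sec2} recalls the algorithm. Section \ref{sec3} contains the
convergence proof, and Section \ref{sec4} the example showing that
nonsingularity alone is not enough.

\section{The derivative-free regularization algorithm for \eqref{prob}}\label{sec2}

This section restates the algorithm of \cite{CF} in lighter notation.

\subsection{Approximate Jacobian matrices}
Given $\gamma>0$ and an orthonormal basis $u_1,\dots,u_n$ of $\R^n$, let
\begin{equation}\label{fd}
 J^h_s(x)=\sum_{i=1}^n\frac{h(x+\gamma u_i)-h(x)}{\gamma}\,u_i^T,
 \qquad h\in\{r,c\}.
\end{equation}
In \cite{CF} the basis is drawn uniformly at random. Here it is arbitrary and may
change at every evaluation. We write $A_k$ and $B_k$ for the matrices $J^r_s$ and
$J^c_s$ computed at $x_k$ with $\gamma=\gamma_k$, and likewise for other indices.

\subsection{Outer and inner iterations}
With $w=(x,z,y)\in\R^{n+p+m}$, the KKT residual of \eqref{prob} and its
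approximation at $w_k$ are
\[
 F(w)=\begin{bmatrix}J^r(x)^Tz-J^c(x)^Ty\\ r(x)-z\\ c(x)\end{bmatrix},\qquad
 F_{s_k}=\begin{bmatrix}A_k^Tz_k-B_k^Ty_k\\ r(x_k)-z_k\\ c(x_k)\end{bmatrix}.
\]
The sum of the norms of the three blocks is denoted by $\|\cdot\|_*$. An outer
iteration first tries the Newton step $d_{w_k}=(d_{x_k},d_{z_k},d_{y_k})$ given by
\begin{equation}\label{newton}
 T_{s_k}d_{w_k}=-F_{s_k},\qquad
 T_{s_k}=\begin{bmatrix}H_k+\rho_kI&A_k^T&-B_k^T\\ A_k&-I&0\\
 B_k&0&\delta_kI\end{bmatrix},
\end{equation}
where $H_k$ is a symmetric Hessian approximation. Each new iterate must satisfy
\begin{equation}\label{decrease}
 \|F_{s_{k+1}}\|_*\le\theta\|F_{s_k}\|_*+\epsilon_k .
\end{equation}

\begin{algorithm}[ht]
\caption{Outer iterations}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $w_0$, $\gamma_0>0$, $\delta_0>0$, $\rho_0\ge0$, $\theta\in(0,1)$ and
tolerances $\epsilon_k>0$. Compute $A_0,B_0$, and repeat for $k=0,1,\dots$
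\STATE Choose $H_k$ and solve \eqref{newton}.
\STATE Tentatively set $w_{k+1}=w_k+d_{w_k}$ and $\gamma_{k+1}=\|d_{x_k}\|$, and
compute $A_{k+1},B_{k+1}$.
\STATE If \eqref{decrease} holds, accept these values and choose $\delta_{k+1}>0$,
$\rho_{k+1}\ge0$. Otherwise discard them and call Algorithm \ref{alg2}.
\end{algorithmic}
\end{algorithm}

The inner iterations apply an LM method to $\|\Phi_k(x;\delta)\|^2$, where
\[
 \Phi_k(x;\delta)=\begin{bmatrix}r(x)\\ \delta^{-1/2}(c(x)-\delta y_k)\end{bmatrix}.
\]
Within the call made at outer iteration $k$, a subscript $j$ abbreviates $(k,j)$.
Put $r_j=r(x_j)$, $c_j=c(x_j)$, $\Phi_j=\Phi_k(x_j;\delta_j)$ and
\begin{gather*}
 J_j=\begin{bmatrix}A_j\\ \delta_j^{-1/2}B_j\end{bmatrix},\qquad
 G_j(\delta)=A_j^Tr_j-B_j^Ty_k+\delta^{-1}B_j^Tc_j,\\
 g_j=J_j^T\Phi_j=G_j(\delta_j),\qquad
 \eta_k=\theta\|A_k^Tr(x_k)-B_k^Ty_k\|+\tfrac12\epsilon_k .
\end{gather*}
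Let $\cJ=\{j\ge1:\delta_j<\delta_{j-1}\}$ record the reductions of $\delta$ in
this call.

\begin{algorithm}[ht]
\caption{Inner iterations}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $0<p_0<p_1<1<p_2$, $0<p_3<1<p_4$ and $\lambda_{k,0}>\lambda_{\min}>0$.
Start from $x_k,A_k,B_k,\gamma_k,\delta_k$, and repeat for $j=0,1,\dots$
\STATE Solve $(J_j^TJ_j+\lambda_j\|g_j\|I)d_j=-g_j$ and compute
\[
 P_j=\|\Phi_j\|^2-\|\Phi_j+J_jd_j\|^2,\qquad
 \zeta_j=\big(\|\Phi_j\|^2-\|\Phi_k(x_j+d_j;\delta_j)\|^2\big)/P_j .
\]
\STATE Set $x_{j+1}=x_j+d_j$ if $\zeta_j\ge p_0$, and $x_{j+1}=x_j$ otherwise. Set
\[
 \lambda_{j+1}=\begin{cases}
 4\lambda_j,&\zeta_j<p_0\ \text{or}\ \lambda_j\|g_j\|<p_1,\\
 \lambda_j,&\zeta_j\ge p_0\ \text{and}\ p_1\le\lambda_j\|g_j\|<p_2,\\
 \max\{\lambda_j/4,\lambda_{\min}\},&\text{otherwise}.
 \end{cases}
\]
\STATE Compute $A_{j+1},B_{j+1}$ at $x_{j+1}$ with
\[
 \gamma_{j+1}=\begin{cases}
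 \min\{\gamma_j/2,\|d_j\|\},&j\notin\cJ,\\
 \gamma_j/2,&j\in\cJ,\ \|B_j^Tc_j\|<p_3\gamma_j,\\
 \gamma_j,&j\in\cJ,\ p_3\gamma_j\le\|B_j^Tc_j\|<p_4\gamma_j,\\
 \min\{2\gamma_j,\gamma_k\},&\text{otherwise}.
 \end{cases}
\]
\STATE If $\|G_{j+1}(\delta_j)\|\le\eta_k$ and
$\|c_{j+1}\|>\theta\|c(x_k)\|+\frac12\epsilon_k$, set $\delta_{j+1}=\delta_j/10$.
Otherwise set $\delta_{j+1}=\delta_j$.
\STATE Set $z_{j+1}=r_{j+1}$ and $y_{j+1}=y_k-\delta_{j+1}^{-1}c_{j+1}$, so that
$\|F_{s_{k,j+1}}\|_*=\|g_{j+1}\|+\|c_{j+1}\|$. If this is at most
$\theta\|F_{s_k}\|_*+\epsilon_k$, return the values of $w,A,B,\gamma,\delta$ with
index $(k,j+1)$ as those with index $k+1$, and
$\rho_{k+1}=\lambda_{j+1}\|g_{j+1}\|$.
\end{algorithmic}
\end{algorithm}

We omit the stopping test, since we study limits. As in \cite{CF}, the iteration
is understood to be well defined, that is, $g_j\ne0$ and $\gamma>0$. (The proofs
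are unchanged if one takes $d_j=0$, $\zeta_j=0$ when $g_j=0$, and reads
\eqref{fd} as the exact Jacobian when $\gamma=0$.) Lines 1--3 of
Algorithm \ref{alg2} give
\begin{equation}\label{basic}
 \|d_j\|\le\frac1{\lambda_j}\le\frac1{\lambda_{\min}},\qquad
 \gamma_{j+1}\le\min\{2\gamma_j,\gamma_k\},
\end{equation}
and the first test in line 4 gives
\begin{equation}\label{penalty}
 \|B_j^Tc_j\|\le\delta_{j-1}\big(\|A_j^Tr_j-B_j^Ty_k\|+\eta_k\big),
 \qquad j\in\cJ .
\end{equation}

\section{Global convergence of the algorithm}\label{sec3}

We fix one run of Algorithm \ref{alg1}; all constants may depend on it. We shall
twice use the following fact about nonnegative sequences:
\begin{equation}\label{fact}
 a_{t+1}\le qa_t+o(1)\ \text{ with }\ 0<q<1\quad\Longrightarrow\quad a_t\to0 .
\end{equation}
Indeed, such a sequence is bounded, and $\limsup a_t\le q\limsup a_t$.

\begin{assumption}\label{ass1}
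$J^r$ and $J^c$ are Lipschitz continuous on $\R^n$ with constant $L$.
\end{assumption}

We begin with the standard error bound for \eqref{fd}; cf.\
\cite[Theorem 2.3]{BCCS}.

\begin{lemma}\label{lem:fd}
Under Assumption \ref{ass1}, let $\kappa=\sqrt n\,L/2$. For $h\in\{r,c\}$, every
orthonormal basis and all $x,d\in\R^n$,
\[
 \|J^h_s(x)-J^h(x)\|\le\kappa\gamma,\qquad
 \|h(x+d)-h(x)-J^h_s(x)d\|\le\kappa(\gamma+\|d\|)\|d\|.
\]
\end{lemma}

\begin{proof}
Taylor's formula gives $\|h(x+d)-h(x)-J^h(x)d\|\le\frac L2\|d\|^2$. Taking
$d=\gamma u_i$ yields $\|(J^h_s(x)-J^h(x))u_i\|\le L\gamma/2$ for each $i$. Hence
the Frobenius norm of $J^h_s(x)-J^h(x)$ is at most $\kappa\gamma$. The second
bound follows from the first and Taylor's formula.
\end{proof}

The next conditions are those of \cite[Assumption 3.3]{CF}, in the same order,
with the uniformity in (iv) made explicit.

\begin{assumption}\label{ass2}
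(i) In each call of Algorithm \ref{alg2}, $\{A_j\}$ and $\{B_j\}$ are bounded.

(ii) In each call of Algorithm \ref{alg2}, $\{r_j\}$ and $\{c_j\}$ are bounded.

(iii) $\{z_k\}$ and $\{y_k\}$ are bounded.

(iv) The matrices $T_{s_k}$ are nonsingular, with $\|T_{s_k}^{-1}\|\le\kappa_T$
for all $k$.

(v) $\epsilon_k\downarrow0$.
\end{assumption}

We now show that an unending succession of inner iterations drives the smoothing
parameter to zero, whether they belong to one call or to consecutive calls.

\begin{lemma}\label{lem:gamma}
Let Assumption \ref{ass1} hold. Suppose that either
\begin{itemize}
\item[(a)] some call of Algorithm \ref{alg2} never returns, or
\item[(b)] Algorithm \ref{alg2} is called and returns at every sufficiently large
$k$, and Assumption \ref{ass2}(iii),(v) holds.
\end{itemize}
Then the smoothing parameters of these inner iterations tend to zero.
\end{lemma}

\begin{proof}
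Label these inner iterations consecutively by $t=0,1,\dots$, and let a subscript
$t$ denote a value at the start of iteration $t$. This is consistent in case (b),
because each call starts from the values returned by the previous one. By
\eqref{basic}, $\gamma_t$ is bounded and $\|x_t\|=O(t)$. Assumption \ref{ass1} and
Lemma \ref{lem:fd} then give $\|A_t\|+\|B_t\|=O(t)$ and $\|r_t\|=O(t^2)$. Since
$y_k$ and $\epsilon_k$ are bounded and $x_k$ has a label at most $t$, the bracket
in \eqref{penalty} is $O(t^3)$.

By line 3 of Algorithm \ref{alg2}, \eqref{basic} and \eqref{penalty}, each
$t\ge1$ satisfies either $\gamma_{t+1}\le\gamma_t/2$ or
\begin{equation}\label{except}
 \gamma_{t+1}\le2\gamma_t,\qquad \delta_t=\delta_{t-1}/10,\qquad
 p_3\gamma_t\le\|B_t^Tc_t\|=O(t^3\delta_{t-1}).
\end{equation}
As $\delta_t$ never increases, in both cases
\[
 \gamma_{t+1}\delta_t\le\tfrac12\gamma_t\delta_{t-1}.
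\]
Thus $\gamma_t\delta_{t-1}=O(2^{-t})$. When \eqref{except} holds, multiplying its
last relation by $\gamma_t$ gives $\gamma_t^2=O(t^32^{-t})$. Therefore
$\gamma_{t+1}\le\gamma_t/2+O(t^{3/2}2^{-t/2})$ for all $t\ge1$, and \eqref{fact}
applies.
\end{proof}

Next we consider a call in which $\delta$ is reduced only finitely often.

\begin{lemma}\label{lem:finite}
Let Assumptions \ref{ass1} and \ref{ass2}(i) hold. If $\cJ$ is finite, then the
call of Algorithm \ref{alg2} returns.
\end{lemma}

\begin{proof}
Suppose that it does not, and consider only $j$ so large that
$\delta_{j-1}=\delta_j=\delta$ is constant. Then $\gamma_j$ is at least halved at
each step, so $\gamma_j\to0$. Moreover,
\begin{equation}\label{glow}
 \|g_j\|>\epsilon_k/2 .
\end{equation}
Otherwise $g_j=G_j(\delta_{j-1})$ passes the first test in line 4 of iteration
$j-1$. As $\delta$ is not reduced, $\|c_j\|\le\theta\|c(x_k)\|+\epsilon_k/2$.
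Hence $\|g_j\|+\|c_j\|\le\theta\|F_{s_k}\|_*+\epsilon_k$, and the call returns.

The equation for $d_j$ gives $P_j=-g_j^Td_j+\lambda_j\|g_j\|\|d_j\|^2$. Using
\eqref{glow}, $\lambda_j\ge\lambda_{\min}$ and the boundedness of $J_j$, we find
a constant $a>0$ such that
\begin{equation}\label{pred}
 P_j\ge-g_j^Td_j\ge\frac{\|g_j\|^2}{\|J_j\|^2+\lambda_j\|g_j\|}
 \ge\frac a{\lambda_j}.
\end{equation}
In particular, $\|\Phi_j+J_jd_j\|\le\|\Phi_j\|$, and $\|\Phi_j\|$ is
nonincreasing. By Lemma \ref{lem:fd} and \eqref{basic}, the error
$e_j=\Phi_k(x_j+d_j;\delta)-\Phi_j-J_jd_j$ satisfies
\[
 \|e_j\|\le(1+\delta^{-1/2})\,\kappa\,(\gamma_j+\lambda_j^{-1})\lambda_j^{-1},
\]
and so is bounded. Consequently, for some constant $C$,
\[
 1-\zeta_j=\frac{\|\Phi_j+J_jd_j+e_j\|^2-\|\Phi_j+J_jd_j\|^2}{P_j}
 \le\frac{(2\|\Phi_j\|+\|e_j\|)\|e_j\|}{P_j}\le C(\gamma_j+\lambda_j^{-1}).
\]
Whenever $j$ and $\lambda_j$ are both large enough, we thus have $\zeta_j\ge p_0$
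and, by \eqref{glow}, $\lambda_j\|g_j\|\ge p_1$; hence
$\lambda_{j+1}\le\lambda_j$. Since $\lambda_{j+1}\le4\lambda_j$ always, it follows
that $\Lambda=\sup_j\lambda_j$ is finite. Every rejected step multiplies
$\lambda_j$ by $4$, so infinitely many steps are accepted. By \eqref{pred}, each
of them lowers $\|\Phi_j\|^2$ by at least $p_0a/\Lambda$, which is impossible.
\end{proof}

The two lemmas yield the convergence of the inner iterations.

\begin{theorem}\label{thm:inner}
Let Assumptions \ref{ass1} and \ref{ass2}(i),(ii) hold. For each call of
Algorithm \ref{alg2}, either
\begin{itemize}
\item[(i)] $\cJ$ is finite, and the call returns a point satisfying
\eqref{decrease}; or
\item[(ii)] $\cJ$ is infinite, and $J^c(x_{k,j})^Tc(x_{k,j})\to0$ as $j\to\infty$
in $\cJ$. In particular, $\liminf_{j\to\infty}\|J^c(x_{k,j})^Tc(x_{k,j})\|=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Case (i) is Lemma \ref{lem:finite}. If $\cJ$ is infinite, then $\delta_j\to0$, and
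$\gamma_j\to0$ by Lemma \ref{lem:gamma}(a). For $j\in\cJ$, Lemma \ref{lem:fd} and
\eqref{penalty} give
\[
 \|J^c(x_j)^Tc_j\|\le\|B_j^Tc_j\|+\kappa\gamma_j\|c_j\|
 =O(\delta_{j-1}+\gamma_j)\to0 .\qedhere
\]
\end{proof}

It remains to treat the runs in which every call returns.

\begin{theorem}\label{thm:outer}
Let Assumptions \ref{ass1} and \ref{ass2}(iii)--(v) hold, and suppose that every
call of Algorithm \ref{alg2} returns. Then $F(w_k)\to0$.
\end{theorem}

\begin{proof}
Inequality \eqref{decrease} holds for all $k$, so $F_{s_k}\to0$ by \eqref{fact}.
If the $k$-th Newton step is accepted, then
$\gamma_{k+1}=\|d_{x_k}\|\le\kappa_T\|F_{s_k}\|$. If it is rejected, then
$\gamma_{k+1}\le\gamma_k$ by \eqref{basic}. Hence $\gamma_k\to0$ if infinitely many
Newton steps are accepted. If only finitely many are, $\gamma_k\to0$ by
Lemma \ref{lem:gamma}(b). Finally, by Lemma \ref{lem:fd},
\[
 \|F(w_k)\|\le\|F_{s_k}\|+\kappa\gamma_k(\|z_k\|+\|y_k\|)\to0 .\qedhere
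\]
\end{proof}

The probabilistic statements \cite[Theorems 3.7 and 3.9]{CF} are now immediate.
As in the proof given there, the two alternatives for Algorithm \ref{alg2} refer
to the event $\mathcal E=\{\cJ\text{ is finite}\}$ and to its complement.

\begin{corollary}\label{cor}
Let the bases in \eqref{fd} be random, with any distribution, so that the
iterates are random variables. Let $0<q<1$.
\begin{itemize}
\item[(i)] Suppose that the hypotheses of Theorem \ref{thm:inner} hold for every
realization of a call. If $\mathbb P(\mathcal E)>0$, there is a nonrandom $j_0$
such that, given $\mathcal E$, the call achieves \eqref{decrease} within $j_0$
iterations with probability at least $q$. Everywhere outside $\mathcal E$,
$\liminf_j\|J^c(x_{k,j})^Tc(x_{k,j})\|=0$.
\item[(ii)] Suppose that the hypotheses of Theorem \ref{thm:outer} hold for every
realization. For each $\epsilon>0$ there is a nonrandom $k_0$ such that, with
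probability at least $q$, $\|F(w_k)\|\le\epsilon$ for all $k\ge k_0$.
\end{itemize}
\end{corollary}

\begin{proof}
The events in question increase with $j_0$ and $k_0$. By the two theorems, their
unions are $\mathcal E$ and the whole sample space, respectively. The claim
outside $\mathcal E$ is Theorem \ref{thm:inner}(ii).
\end{proof}

\begin{remark}
The Lipschitz continuity of $r$ and $c$ themselves, assumed in
\cite[Theorem 3.7]{CF}, was not needed. The constant $\kappa_T$ served only to
show that the accepted steps $d_{x_k}$ tend to zero, so Theorem \ref{thm:outer}
holds under mere nonsingularity for every run with that property. Also, the proof
of \cite[Lemma 3.5]{CF} reads $\eta_k$ with $z_k$ in place of $r(x_k)$. Our proofs
cover both versions, since $z_k=r(x_k)$ after each call and we used only
$\eta_k\ge\epsilon_k/2$ and $\eta_k=O(t^3)$.
\end{remark}

\section{An example}\label{sec4}

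We show that Theorem \ref{thm:outer}, and also its high probability version, fails
if $T_{s_k}$ is only required to be nonsingular. The example uses the freedom in
the choice of $\rho_k$ in Algorithm \ref{alg1}; it makes no claim about the
particular rule used in the experiments of \cite{CF}.

Let $n=p=m=1$, $r(x)=2+\sin x$ and $c\equiv0$. Put $\sigma_k=2\pi+2^{-k}$, and take
\[
 w_0=(0,2,0),\quad \gamma_0=\sigma_0,\quad H_k=0,\quad \delta_k=1,\quad
 \epsilon_k=2^{1-k}.
\]
We choose $\rho_k>0$ so that, whatever the directions $u=\pm1$, all Newton steps
are accepted and
\begin{equation}\label{ind}
 \gamma_k=\sigma_k,\qquad x_k=-2\pi k-1+2^{-k}.
\end{equation}

Suppose that \eqref{ind} holds for $k$, as it does for $k=0$. Then $B_k=0$ and
$2-\sin1\le r(x_k)\le2$. Modulo $2\pi$, the points $x_k$ and $x_k+u\gamma_k$ lie in
$[-1,1]$ and differ by $u2^{-k}$. The mean value theorem gives
\begin{equation}\label{Ak}
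 0<A_k\sigma_k\le2^{-k}.
\end{equation}
Hence $\rho_k=A_k\big(r(x_k)/\sigma_{k+1}-A_k\big)$ is positive, and
$\det T_{s_k}=-(\rho_k+A_k^2)\ne0$. Solving \eqref{newton}, we get $d_{y_k}=0$ and
\[
 d_{x_k}=-\frac{A_kr(x_k)}{\rho_k+A_k^2}=-\sigma_{k+1},\qquad
 z_{k+1}=r(x_k)-A_k\sigma_{k+1}\in[1-\sin1,\,2].
\]
The trial point therefore satisfies \eqref{ind} and \eqref{Ak} with $k+1$ in
place of $k$. It is accepted, because
\begin{align*}
 \|F_{s_{k+1}}\|_*&\le A_{k+1}z_{k+1}+|r(x_{k+1})-r(x_k)|+A_k\sigma_{k+1}\\
 &\le2^{-k-1}+2^{-k-1}+2^{-k}=\epsilon_k .
\end{align*}
This completes the induction.

Algorithm \ref{alg2} is never called. The functions $r,c$ and their derivatives
are Lipschitz continuous, and the approximate Jacobians, function values and
multipliers are bounded. Thus every hypothesis printed in \cite{CF} holds.
Nevertheless, for every realization and every $k$,
\[
 \|F(w_k)\|\ge|z_k\cos x_k|\ge(1-\sin1)\cos1>0 .
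\]

\end{document}
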